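# Verification of sparsest approximations of nonlinear functions from few data and sharp Set Membership noise thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Novara gave a computable condition for an approximation, identified from data with noise of ℓ₂ norm at most ε, to use the fewest possible basis functions. That condition can fail unless the n basis functions are linearly independent on the data, which requires at least n data. In this paper, a polynomial-time test is given which is valid for all basis functions and all data, and which is at least as strong as Novara's under the hypotheses that justify the latter. For any fixed ν > 0, the test is shown to accept an m-term approximation from O(m log n) data, with high probability, once the normalized coefficients exceed (2+ν)ε. This is proved in three settings: arbitrary multilinear monomials, with a randomized experiment and a fixed support; linear regressor selection, with the same experiment and all supports simultaneously; and weakly overlapping basis functions of squared amplitude O(m), with independent data and a fixed support. In the first two settings the approximation is also found in polynomial time. The constant 2 cannot be lowered for any choice of the basis functions.**

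## I. Introduction

Sparse identification seeks a model made of m basis functions, chosen among n candidates, that fits L noisy data. Finding a sparsest model is NP-hard [3]. For suitable random data, ℓ₁ minimization recovers a sparse model with L of order m log n [4]. This guarantee concerns the distribution of the data, however. It does not prove that the model obtained from the data at hand is sparsest.

Gribonval, Figueras i Ventura and Vandergheynst [2] gave an a posteriori test, which requires a restricted singular value of the data matrix. Novara [1] made the test computable by using the smallest non-zero singular value, and also bounded the number of superfluous terms. As shown in Section III, this substitution is not valid in general when L < n.

For n much larger than L, the standard verifiable conditions need L of order m². This is the case for mutual coherence [5] and for the conditions of Juditsky and Nemirovski [6]. There is evidence of the same barrier for certifying the restricted isometry property of dense random matrices [7], [8]. Perspective relaxations [9], [10] can be exact with few data, but when L < n they rely on a ridge penalty, which changes the problem. A different approach is to construct special matrices with a priori guarantees. Explicit restricted isometries reach $m=L^{2/3-o(1)}$ [11], and explicit expanders give ℓ₁ error bounds from $m^{1+\alpha}(\log n)^{O_\alpha(1)}$ data [12], [13]. To the author's knowledge, no earlier polynomial-time test was known to verify a sparsest solution from O(m log n) data at a noise level proportional to the smallest coefficient.

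In this paper, competing models are classified by the number w of new basis functions that they use. For each w, the number of functions that a competitor can remove is bounded. This gives a test valid for any data (Theorem 1). One of the bounds controls the amplitudes of the competitor, and in the main application it works up to w of order √m. Another ignores large amplitudes and works from that order on. Together they reach the optimal noise threshold (Theorem 2), with O(m log n) data in the examples of Section VI. A third, closed-form bound covers weakly overlapping functions. Randomness affects only whether the test accepts. An accepted model is always sparsest.

Several ingredients are known. The amplitude bound combines the ℓ₁/ℓ∞ relaxation of [6], [14] with the perspective term of [9]. The row inequalities are those of linear programming decoding [15], [16]. The closed-form bound is related to the rank-one inequalities of [17], and the expansion argument adapts [12]. Subspace sampling is standard for the sparse Walsh–Hadamard transform [13], and incoherent matrices are combined with other sketches in [18]. The contribution here is to apply the row inequalities to truncated errors, so that they constrain competitors with unbounded coefficients, and to show that the resulting bounds together cover every w.

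## II. Notation and basic notions

The support of a vector $a$ is $\operatorname{supp}(a)$, and $\|a\|_0$ is its cardinality. For an index set $J$, $|J|$ is its cardinality, $\bar J$ its complement, $a_J$ the corresponding subvector, and $a(J)\doteq\sum_{j\in J}a_j$.

The columns of a matrix $M$ are denoted by $M_j$. When $M$ is clear from the context,

$$R(j)\doteq\{r:M_{rj}\ne0\},\qquad R(J)\doteq\bigcup_{j\in J}R(j).$$

A matrix with unit columns has *coherence* at most $\mu$ if $|M_i^TM_j|\le\mu$ for all $i\ne j$. The symbol $\preceq$ denotes the semidefinite order, and $\mathbb F_2$ is the field with two elements.

## III. Problem formulation

Let the data be

$$\tilde y_k=f_0(\tilde x_k)+d_k,\quad k=1,\dots,L,\qquad \|d\|_2\le\varepsilon. \tag{1}$$

Given basis functions $\phi_1,\dots,\phi_n$, let $\Phi$ be the matrix $[\phi_j(\tilde x_k)]$ with its columns normalized in ℓ₂. Coefficients always refer to this normalization. Put $\delta(a)\doteq\tilde y-\Phi a$, and call $a$ *feasible* if $\|\delta(a)\|_2\le\varepsilon$. A sparsest solution is any

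$$a^0\in\arg\min\{\|a\|_0: a\text{ feasible}\}. \tag{2}$$

*Problem 1:* Given a feasible $a^*$ with support $\varsigma$ of size $m$, $1\le m<n$,

(i) bound the excess $N_e\doteq m-\|a^0\|_0$;

(ii) verify that every solution of (2) has support $\varsigma$. ■

The answer given in Theorem 1 of [1] is as follows (the conference statement is used throughout). Let $|\delta|_k$ be the ℓ₂ norm of the $k$ entries of $\Phi^T\delta$ of largest magnitude, or of all entries if $k>n$. Let $\underline\sigma$ be the smallest non-zero singular value of $\Phi$, let $\eta\doteq\min_{i\in\varsigma}|a_i^*|$, and put

$$\xi(c)\doteq\frac{|\delta(c)|_1+|\delta(c)|_{2\|c\|_0}}{\underline\sigma^2}.$$

Let $c^{ver}$ minimize $\|c_\varsigma\|_1$ over the feasible $c$ with $\operatorname{sign}(a_i^*)c_i\ge\eta$ on $\varsigma$ and $|c_i|<\eta$ on $\bar\varsigma$. The bound of [1] is

$$N_e\le m-|\lambda^s|,\qquad\lambda^s\doteq\{i:|c_i^{ver}|>\xi(c^{ver})\}, \tag{3}$$

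and $a^*$ is accepted if $\xi(c^{ver})<\eta$. These conclusions follow from the test of [2] when

$$\operatorname{rank}\Phi=n\quad\text{and}\quad\|\delta(c^{ver})\|_2=\varepsilon. \tag{4}$$

Neither hypothesis can be omitted. For the first, take $\varepsilon=0$, $\tilde y=(1,1,1)$, and let $\Phi$ consist of $I_3$ and the columns $(3,-1,1)/\sqrt{11}$ and $(-1,3,1)/\sqrt{11}$. The ℓ₁ minimizer $(1,1,1,0,0)$ is accepted, since $\xi=0$, yet the last two columns fit the data. For the second, take $\Phi=I_3$, $\varepsilon=1.2$ and $\tilde y=a^*=c^{ver}=(1,1,0)$. Again $\xi=0$, yet $(1,0,0)$ is feasible.

## IV. Sparse identification and verification

Any feasible candidate may be tested. One is provided by the following variant of the relaxed-greedy scheme of [1].

*Algorithm 1 (identification):*

1) Compute a feasible vector $a^1$ of minimum ℓ₁ norm.
2) Order the indices by decreasing magnitude of the entries of $\hat a\doteq a^1+\Phi^T\delta(a^1)$.
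3) Return the least squares fit $a^*$ on the shortest initial segment for which this fit is feasible. ■

The test uses a matrix $M$ with $M^TM\preceq\Phi^T\Phi$. The choice $M=\Phi$ is always allowed, and sparse choices are the useful ones. Let $\sigma^2$ be the smallest eigenvalue of $\Phi^T\Phi$, possibly zero, and let $\bar\varepsilon\doteq\varepsilon+\|\delta(a^*)\|_2\le2\varepsilon$. Three quantities are defined for $w=0,\dots,m$ and $\tau>0$.

*Amplitude bound.* Let $C_w$ be the set of all $b$ such that, for some $t\in[0,1]^{\bar\varsigma}$ with $t(\bar\varsigma)\le w$,

$$\|b_{\bar\varsigma}\|_1\le w\|b_{\bar\varsigma}\|_\infty,\qquad
\|\delta(b)\|_2^2+\sigma^2\sum_{j\in\bar\varsigma}\Big(\frac{b_j^2}{t_j}-b_j^2\Big)\le\varepsilon^2. \tag{5}$$

Here $0/0=0$, $x/0=\infty$ for $x>0$, and the sum is omitted if $\sigma=0$. Every element of $C_w$ is feasible. Let $q_0(w)$ be the number of $i\in\varsigma$ for which some $b\in C_w$ has $b_i=0$.

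*Truncation bound.* Non-negative vectors $u,z$ satisfy the *row inequalities* of $M$ if

$$|M_{ri}|u_i\le z_r+\sum_{j\ne i:\,M_{rj}\ne0}\max(|M_{ri}|,|M_{rj}|)\,u_j\quad\text{whenever }M_{ri}\ne0. \tag{6}$$

Define

$$U_1(w,\tau)\doteq\max\{u(\varsigma)/\tau:\ (6),\ \|u\|_\infty\le\tau,\ u(\bar\varsigma)\le w\tau,\ \|z\|_2\le\bar\varepsilon\}. \tag{7}$$

*Private-row bound.* For $i\in\varsigma$, let $P_i\doteq R(i)\setminus R(\varsigma\setminus\{i\})$. These sets are disjoint. Define

$$p\doteq\min_{i\in\varsigma}\sum_{r\in P_i}M_{ri}^2,\qquad
h\doteq\max_{j\in\bar\varsigma}\sum_{i\in\varsigma}\sum_{r\in P_i\cap R(j)}M_{ri}^2,$$

$$U_2(w,\tau)\doteq\frac{wh+\bar\varepsilon^2/\tau^2}{p}, \tag{8}$$

with $U_2=\infty$ if $p=0$.

*Algorithm 2 (verification):*

1) For $w=0,\dots,m$, let $q(w)$ be the smallest of $q_0(w)$ and the numbers

$$|\{i\in\varsigma:|a_i^*|<\tau\}|+\big\lfloor\min(U_1(w,\tau),U_2(w,\tau))\big\rfloor,\qquad\tau\in\{|a_i^*|:i\in\varsigma\}. \tag{9}$$

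2) Return $\overline N_e\doteq\max_w\,(q(w)-w)$, and accept $a^*$ if

$$q(w)<\max(w,1),\qquad w=0,\dots,m. \tag{10}$$

■

***Theorem 1:*** For any basis functions, any data and any feasible $a^*$ as in Problem 1, the following hold.

(i) $N_e\le\overline N_e$.

(ii) If (10) holds, then $\overline N_e=0$ and every feasible vector with at most $m$ non-zero entries has support $\varsigma$.

(iii) Under (4), $\overline N_e\le m-|\lambda^s|$, and $\xi(c^{ver})<\eta$ implies (10).

**Proof.** Let $b$ be feasible with $\|b\|_0\le m$. Put $W=\operatorname{supp}(b)\setminus\varsigma$, $w=|W|$ and $Z=\varsigma\setminus\operatorname{supp}(b)$. The main step is to show that

$$|Z|\le q(w). \tag{11}$$

Taking $t$ to be the indicator of $W$ shows that $b\in C_w$. Hence $|Z|\le q_0(w)$.

Now fix $\tau$, and let $k$ be the number of $i\in Z$ with $|a_i^*|\ge\tau$. Put $v=b-a^*$, so that $\|Mv\|_2\le\|\Phi v\|_2\le\bar\varepsilon$. Set

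$$u_j=\min(|v_j|,\tau),\qquad z_r=|(Mv)_r|.$$

Consider one inequality in (6). If some index $j$ in its sum has $|v_j|\ge\tau$, that term alone is at least $|M_{ri}|\tau\ge|M_{ri}|u_i$. Otherwise $u_j=|v_j|$ throughout the sum, and the triangle inequality applies. Thus (6) holds. Also $u(\bar\varsigma)\le w\tau$ and $u(\varsigma)\ge k\tau$, so $k\le U_1(w,\tau)$.

On each row $r\in P_i\setminus R(W)$ one has $(Mv)_r=M_{ri}v_i$. Summing the squares over these rows, for the $k$ indices above, gives $\bar\varepsilon^2\ge\tau^2(kp-wh)$. So $k\le U_2(w,\tau)$, and (11) follows.

Since $m-\|b\|_0=|Z|-w$, claim (i) follows by taking $b=a^0$. Under (10), the inequalities $w\le|Z|\le q(w)$ force $w=0$ and $Z=\emptyset$. Condition (10) also gives $\overline N_e=0$ directly. This proves (ii).

For (iii), note that $\sigma=\underline\sigma>0$. Put $c=c^{ver}$, $g=\Phi^T\delta(c)$ and $T=\operatorname{supp}(c)\supseteq\varsigma$. Take any $b\in C_w$, with weights $t$, and now let $v=b-c$. By (4),

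$$\|\delta(b)\|_2^2\ge\varepsilon^2-2g^Tv+\sigma^2\|v\|_2^2.$$

Insert this in (5) and discard the non-negative terms $b_j^2/t_j-b_j^2$ with $j\in T\setminus\varsigma$. The result is

$$\sum_{j\in T}(\sigma^2v_j^2-2g_jv_j)+\sum_{j\notin T}\Big(\frac{\sigma^2b_j^2}{t_j}-2g_jb_j\Big)\le0.$$

Completing the squares gives

$$\sum_{j\in T}(\sigma^2v_j-g_j)^2\le\sum_{j\in T}g_j^2+\sum_{j\notin T}t_jg_j^2\le|\delta(c)|_{2|T|}^2,$$

because the weights of the $g_j^2$ lie in $[0,1]$ and sum to at most $|T|+w\le2|T|$. Hence $|v_i|\le\xi(c)$ on $T$, and so $b_i\ne0$ for all $i\in\lambda^s$.

Taking $b=a^*\in C_0$ shows that $\lambda^s\subseteq\varsigma$. Therefore $q_0(w)\le m-|\lambda^s|$ for every $w$. If $\xi(c)<\eta$, then $\lambda^s=\varsigma$ and $q$ vanishes identically. ■

The first constraint in (5) describes the union of the $2(n-m)$ convex cones $\|b_{\bar\varsigma}\|_1\le\pm wb_j$, $j\in\bar\varsigma$. The second is jointly convex in $(b,t)$, since $\sigma^2I\preceq\Phi^T\Phi$. Algorithm 2 thus consists of $O(nm^2)$ second-order cone problems of polynomial size, and runs in polynomial time in the usual sense of convex programming. Claims (i) and (ii) remain true if undecided problems are counted as feasible and $U_1$ is replaced by an upper bound.

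## V. Set Membership optimality analysis and exact basis function selection

Suppose that (10) holds and that $a^*$ is the least squares fit on $\varsigma$. Then $\Phi_\varsigma$ has full column rank, since otherwise a coefficient could be cancelled. The feasible vectors with at most $m$ terms form an ellipsoid centered at $a^*$. As in [1], [19], $a^*$ is then the estimate with the smallest worst-case error over this set. It remains to determine when (10) holds.

Fix $\nu\in(0,1]$. Algorithm 2 is called *ν-sharp on* $\varsigma$ if, for all $\tilde y$ and $\varepsilon$ and every feasible $a^*$ with support $\varsigma$,

$$\overline N_e\le|\{i\in\varsigma:|a_i^*|\le(2+\nu)\varepsilon\}|, \tag{12}$$

and $a^*$ is accepted whenever the set in (12) is empty.

Let $D,B$ be positive integers. Let $A$ be a $DB\times n$ matrix with $D$ non-zero entries per column, all equal to $D^{-1/2}$. Call $A$ *spread on* $\varsigma$ if its row inequalities imply

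$$u(\varsigma)\le\tfrac12u(\bar\varsigma)+2\sqrt B\,\|z\|_2. \tag{13}$$

*Assumption 1:* $\Phi^T\Phi=\theta A^TA+(1-\theta)\Gamma^T\Gamma$ and $M=\sqrt\theta A$. Here $A$ is spread on $\varsigma$, $\Gamma$ has unit columns and coherence at most $\mu$, and, with $\rho\doteq\sqrt{B/\theta}$,

$$0<\theta\le\nu/200,\qquad\mu\rho\le\nu/200.$$

This assumption never has to be checked by the user. It serves only to prove that the test accepts.

***Theorem 2:***

(i) If $p-h\ge1-\nu/2$, then Algorithm 2 is ν-sharp on $\varsigma$.

(ii) Under Assumption 1, Algorithm 2 is ν-sharp on $\varsigma$.

(iii) Under Assumption 1, let $\tilde y=\Phi a+d$, where $\operatorname{supp}(a)=\varsigma$, $\|d\|_2\le\varepsilon$ and $\min_{i\in\varsigma}|a_i|>(2+\nu)\varepsilon$. Then Algorithm 1 returns a vector with support $\varsigma$, and Algorithm 2 accepts it.

**Proof.** In (i) and (ii), put $a=a^*$. Let $\Lambda=\{i:|a_i|>(2+\nu)\varepsilon\}$ and $s=m-|\Lambda|$. It suffices to prove

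$$q(w)<s+\max(w,1),\qquad w=0,\dots,m. \tag{14}$$

This is immediate if $\Lambda$ is empty, because $q(w)\le m$. Otherwise choose $\tau=\min_{i\in\Lambda}|a_i^*|$. The first term of (9) is then at most $s$.

(i) One has $\bar\varepsilon^2/\tau^2<(1+\nu/2)^{-2}\le1-\nu/2\le p-h$. Hence $U_2<(wh+p-h)/p\le\max(w,1)$, which gives (14).

(ii) By (13), the row inequalities of $M$ imply

$$u(\varsigma)\le\tfrac12u(\bar\varsigma)+2\rho\|z\|_2. \tag{15}$$

For any $v$, they hold with $u_j=|v_j|$ and $z_r=|(Mv)_r|$. Therefore

$$\|v_\varsigma\|_1\le\tfrac12\|v_{\bar\varsigma}\|_1+2\rho\|\Phi v\|_2. \tag{16}$$

Next, $v_i=\Gamma_i^T\Gamma v-\sum_{j\ne i}\Gamma_i^T\Gamma_jv_j$ and $\|\Gamma v\|_2\le(1-\theta)^{-1/2}\|\Phi v\|_2$. Thus

$$\|v\|_\infty\le(1+\theta)\|\Phi v\|_2+\mu\|v\|_1. \tag{17}$$

If $\|v_{\bar\varsigma}\|_1\le8\rho\|v\|_\infty$, then (16) gives $\|v\|_1\le12\rho\|v\|_\infty+2\rho\|\Phi v\|_2$. Substituting in (17) gives $(1-12\mu\rho)\|v\|_\infty\le(1+\theta+2\mu\rho)\|\Phi v\|_2$. By the bounds on $\theta$ and $\mu\rho$,

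$$\|v_{\bar\varsigma}\|_1\le8\rho\|v\|_\infty\quad\Longrightarrow\quad\|v\|_\infty\le(1+\nu/2)\|\Phi v\|_2. \tag{18}$$

*Case $w\le8\rho$.* For $b\in C_w$, the vector $v=b-a$ satisfies the hypothesis of (18), and $\|\Phi v\|_2\le2\varepsilon$. Hence $\|b-a\|_\infty\le(2+\nu)\varepsilon$, and $b_i\ne0$ on $\Lambda$. So $q_0(w)\le s$.

*Case $w>8\rho$.* Since $\tau\ge\varepsilon$, (15) gives

$$U_1(w,\tau)\le\frac w2+\frac{2\rho\bar\varepsilon}{\tau}\le\frac w2+4\rho<w.$$

In both cases (14) holds.

(iii) Put $v=a^1-a$. Then $\|\Phi v\|_2\le2\varepsilon$, and $\|a^1\|_1\le\|a\|_1$ implies $\|v_{\bar\varsigma}\|_1\le\|v_\varsigma\|_1$. By (16), $\|v\|_1\le16\rho\varepsilon$, so $\mu\|v\|_1\le0.08\varepsilon$. By (17), $\|v\|_\infty\le2.1\varepsilon$. Moreover,

$$\hat a-a-\Phi^Td=\theta v-\theta A^TAv+(1-\theta)(I-\Gamma^T\Gamma)v.$$

Since $\theta\|A^TAv\|_\infty\le\theta\|Av\|_2\le2\sqrt\theta\,\varepsilon$, this vector has ℓ∞ norm at most $(2.1\theta+2\sqrt\theta+0.08)\varepsilon\le\varepsilon/4$.

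For $i\ne j$ one has $|\Phi_i^T\Phi_j|\le\theta+\mu\le0.01$, as $\rho\ge1$. Hence

$$|\Phi_i^Td|+|\Phi_j^Td|\le\varepsilon\max_\pm\|\Phi_i\pm\Phi_j\|_2\le1.43\varepsilon.$$

For $i\in\varsigma$ and $j\in\bar\varsigma$ it follows that $|\hat a_i|-|\hat a_j|\ge|a_i|-1.93\varepsilon>0$. The first $m$ indices in the ordering therefore form $\varsigma$, and the fit on them is feasible.

By (18), every feasible $b$ supported in $\varsigma$ has $\|b-a\|_\infty\le(2+\nu)\varepsilon$, so its support is exactly $\varsigma$. Thus Algorithm 1 stops at $\varsigma$, and $\operatorname{supp}(a^*)=\varsigma$.

Finally, $\Phi(a^*-a)$ is an orthogonal projection of $d$. By (18), $\|a^*-a\|_\infty\le(1+\nu/2)\varepsilon$, and so $\tau=\min_{i\in\varsigma}|a_i^*|>\varepsilon$. The two cases in (ii) now apply with the true vector $a$ and $s=0$, and they give (10). ■

The next lemma gives two sufficient conditions for (13).

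***Lemma 1:***

(i) If $|R(j)\cap R(\varsigma\setminus\{j\})|\le D/4$ for all $j=1,\dots,n$, then $A$ is spread on $\varsigma$.

(ii) If $|R(J)|\ge\frac78D|J|$ whenever $|J|\le2m$, then $A$ is spread on every set of size $m$.

**Proof.** The row inequalities of $A$ read

$$u_i\le\sqrt D\,z_r+\sum_{j\ne i:\,r\in R(j)}u_j,\qquad r\in R(i). \tag{19}$$

Note also that $\sqrt D\|z\|_1\le D\sqrt B\|z\|_2$.

(i) Sum (19) over $i\in\varsigma$ and $r\in P_i$. Each row occurs at most once, so

$$\tfrac34D\,u(\varsigma)\le D\sqrt B\|z\|_2+\tfrac14D\,u(\bar\varsigma).$$

This implies (13).

(ii) Relabel the indices so that $u_1\ge u_2\ge\cdots$. It suffices to treat $\varsigma=\{1,\dots,m\}$. For $r\in R(\varsigma)$, let $i(r)$ be the first column that is non-zero in row $r$. Let $c_j$ count the rows $r\in R(j)\cap R(\varsigma)$ with $i(r)\ne j$. Summing (19) over the pairs $(r,i(r))$ gives

$$\sum_{j\le m}(D-c_j)u_j\le D\sqrt B\|z\|_2+\sum_{j\le n}c_ju_j. \tag{20}$$

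For $k\le m$, one has $\sum_{j\le k}c_j=Dk-|R(\{1,\dots,k\})|\le Dk/8$.

For $J\subseteq\bar\varsigma$ with $|J|\le m$, one has $|R(\varsigma\cup J)|\le\sum_{j\in\varsigma\cup J}(D-c_j)$. The hypothesis then gives $c(\varsigma\cup J)\le Dm/4$. For $k>m$, at most $k/m$ such sets $J$ cover $\{m+1,\dots,k\}$. Hence $\sum_{j\le k}c_j\le Dk/4$ for every $k$.

Since $u$ is non-negative and non-increasing, summation by parts yields

$$\sum_{j\le m}c_ju_j\le\tfrac D8u(\varsigma),\qquad\sum_{j\le n}c_ju_j\le\tfrac D4\big(u(\varsigma)+u(\bar\varsigma)\big).$$

Then (20) gives $\frac58u(\varsigma)\le\frac14u(\bar\varsigma)+\sqrt B\|z\|_2$, which implies (13). ■

The following elementary limits apply to every method, whatever its computational cost.

***Proposition 1:*** Let $\varepsilon>0$, and let $\Phi$ have unit columns.

(i) If $0<|a_i|\le2\varepsilon$ for some $i$, there is a noise with $\|d\|_2\le\varepsilon$ for which $a$ is not a sparsest solution for $\tilde y=\Phi a+d$.

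(ii) Suppose that every $a$ with $m$ non-zero entries, all of magnitude above $3\varepsilon$, has its support determined by $\Phi a+d$ for all $\|d\|_2\le\varepsilon$. Then

$$L\ge\frac{m\ln(n/m)}{\ln(1+4\sqrt m)}.$$

**Proof.** (i) With $d=-a_i\Phi_i/2$, the vector obtained by setting $a_i$ to zero is feasible.

(ii) On each support of size $m$, choose entries $\pm4\varepsilon$ with $\|\Phi a\|_2\le4\varepsilon\sqrt m$. This is possible by averaging over the signs. Two of these images must be more than $2\varepsilon$ apart, since otherwise their midpoint is consistent with both supports. The balls of radius $\varepsilon$ around them are thus disjoint, and comparing volumes gives $\binom nm\le(1+4\sqrt m)^L$. ■

## VI. Examples: identification of polynomial and localized models

In this section, $\beta\in(0,1)$ is a failure probability and $\ell\doteq\ln(4n/\beta)$. Probabilities refer only to the regressors $\tilde x_k$. The coefficients and the noise may be chosen adversarially after the regressors are drawn.

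### A. Multilinear polynomials

Let $\phi_j(x)=\prod_lx_l^{\omega_{j,l}}$, where $\omega_1,\dots,\omega_n\in\{0,1\}^{n_x}$ are distinct. Suppose that the regressors can be chosen in $\{-1,1\}^{n_x}$. Let $B=2^\kappa$ be the least power of two with $B\ge128m$, and let $D=\lceil(600/\nu)^2\ell\rceil$. The experiment has two parts.

1) Draw independent uniform matrices $H_1,\dots,H_D\in\mathbb F_2^{\kappa\times n_x}$. For each $t\le D$ and each $\zeta\in\mathbb F_2^\kappa$, take the regressor with entries $x_l=(-1)^{(H_t^T\zeta)_l}$.
2) Take $L_2=\lceil200/\nu\rceil DB$ further independent uniform sign vectors.

The number of data is

$$L=DB+L_2=O\big(\nu^{-3}m\ln(4n/\beta)\big).$$

Let $A$ have rows indexed by the pairs $(t,\zeta)$, with entry $D^{-1/2}$ in column $j$ if $H_t\omega_j=\zeta$, and zero otherwise. Put $\theta=DB/L$ and $M=\sqrt\theta A$.

***Theorem 3:***

(i) For any multilinear monomials and any fixed support $\varsigma$ of size $m$, Assumption 1 holds with probability at least $1-\beta$.

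(ii) Suppose that every set of at most $2m$ vectors $\omega_j$ is linearly independent over $\mathbb F_2$, as in regressor selection, where $\phi_j(x)=x_j$. Then, with probability at least $1-\beta$, Assumption 1 holds for all supports of size $m$ simultaneously.

In both cases, conclusions (ii) and (iii) of Theorem 2 follow.

**Proof.** At the regressor indexed by $(t,\zeta)$, the function $\phi_j$ equals $(-1)^{\zeta^TH_t\omega_j}$. The sum of $\phi_i\phi_j$ over block $t$ is therefore $B$ if $H_t\omega_i=H_t\omega_j$, and zero otherwise. This gives the decomposition in Assumption 1, where $\Gamma$ is the normalized matrix of the second part. Clearly $\theta\le\nu/200$.

Each off-diagonal entry of $\Gamma^T\Gamma$ is the mean of $L_2$ independent uniform signs. Put $\mu^2=4\ell/L_2$. By Hoeffding's inequality, the coherence exceeds $\mu$ with probability at most $n^2e^{-2\ell}\le\beta/16$. Furthermore,

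$$\mu^2\rho^2=\frac{4\ell L}{DL_2}\le\frac{8\ell}{D}\le(\nu/200)^2.$$

It remains to show that $A$ is spread. The following form of Chernoff's bound is used. If each of $N$ successive events has conditional probability at most $\pi\le\alpha$ given the past, then at least $\alpha N$ of them occur with probability at most $(e\pi/\alpha)^{\alpha N}$.

(i) For $i\ne j$, the vector $H_t(\omega_i-\omega_j)$ is uniform. So in each block, independently, column $j$ shares its row with a column in $\varsigma\setminus\{j\}$ with probability at most $m/B\le1/128$. The hypothesis of Lemma 1(i) thus fails with probability at most $n(e/32)^{D/4}\le ne^{-D/2}\le\beta/4$.

(ii) Let $|J|=k\le2m$. The $Dk$ vectors $H_t\omega_j$, $j\in J$, are independent and uniform. When they are revealed one at a time, each falls on an occupied row with probability at most $2m/B\le1/64$. Hence $|R(J)|<\frac78Dk$ has probability at most $(e/8)^{Dk/8}\le e^{-Dk/8}$. The hypothesis of Lemma 1(ii) fails with probability at most $\sum_{k\ge1}(ne^{-D/8})^k\le\beta/3$. ■

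In the original units, the threshold asks that each non-zero polynomial coefficient exceed $2+\nu$ times the root mean square noise bound $\varepsilon/\sqrt L$. By Proposition 1, the constant 2 is optimal. In case (ii), for fixed $\nu,\beta$ and $n\ge m^2$, the number of data is also optimal up to a factor $O(\log(m+1))$.

The constants in Theorem 3 are large and have not been optimized. Much smaller ones suffice if only verification on a fixed support is required. Use the first part of the experiment alone, with $M=A$, $D=\lceil24\ell/\nu\rceil$, and $B$ the least power of two with $B\ge8m/\nu$. Each column then shares a given one of its rows with another column of $\varsigma$ with probability at most $\nu/8$. By Chernoff's bound, no column shares more than $\nu D/4$ rows, except with probability $ne^{-\nu D/24}\le\beta$. Thus $p\ge1-\nu/4$ and $h\le\nu/4$, and Theorem 2(i) applies with $L\le400\,\nu^{-2}m\ell$.

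### B. Localized basis functions

No experiment design is needed in this example. Let the regressors be independent copies of a random vector $x$. Suppose that $\mathbb E\phi_j(x)^2=1$ and $\phi_j^2\le K$ for all $j$. Define the overlaps

$$o_{ij}\doteq\mathbb E\big[\phi_i(x)^2\,\mathbf 1\{\phi_j(x)\ne0\}\big].$$

***Theorem 4:*** Fix a support $\varsigma$. Suppose that

$$\sum_{j\in\varsigma\setminus\{i\}}o_{ij}\le\frac\nu{16}\quad(i\in\varsigma),\qquad\sum_{i\in\varsigma}o_{ij}\le\frac\nu{16}\quad(j\in\bar\varsigma).$$

If $L\ge48K\ell/\nu$, then Algorithm 2 with $M=\Phi$ is ν-sharp on $\varsigma$ with probability at least $1-\beta$.

**Proof.** Consider the $n$ sums

$$\sum_{k\notin P_i}\phi_i(\tilde x_k)^2\quad(i\in\varsigma),\qquad\sum_{i\in\varsigma}\sum_{k\in P_i\cap R(j)}\phi_i(\tilde x_k)^2\quad(j\in\bar\varsigma).$$

Since the sets $P_i$ are disjoint, each is a sum of $L$ independent terms in $[0,K]$. Each has mean at most $\nu L/16$. By Chernoff's bound, it exceeds $\nu L/8$ with probability at most $e^{-\nu L/(48K)}\le e^{-\ell}$. Likewise, each unnormalized column has squared norm below $L/2$ with probability at most $e^{-L/(8K)}\le e^{-\ell}$.

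Outside these $2n$ events, normalization gives $p\ge1-\nu/4$ and $h\le\nu/4$. Theorem 2(i) concludes the proof. ■

For instance, let $x$ be uniform on $[0,1]^{n_x}$. Divide each axis into $G=\lceil16m/\nu\rceil$ equal intervals, and place on each interval a rescaled copy of a fixed bounded univariate profile. This gives an additive model with $n=Gn_x$, $K=O(G)$ and $o_{ij}\le1/G$ for $i\ne j$. Hence $O(\nu^{-2}m\ell)$ data suffice for any fixed support of size $m$.

## VII. Conclusions

A polynomial-time test for sparsest approximations has been given, together with a bound on the number of superfluous terms. Both are valid for all basis functions and all data.

There are two main advances. 1) Under the hypotheses (4), the test is at least as strong as that of [1], and it remains valid without them. 2) In the settings of Section VI, it accepts with O(m log n) data, arbitrarily close to the optimal noise threshold, whereas the standard verifiable conditions need a number of data of order min(n, m²).

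Acceptance from few data is not claimed for arbitrary dense data matrices. For general multilinear monomials it has been proved for each fixed support, and not for all supports simultaneously.
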